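# Long Range Features for Finite-State Taggers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a finite-state tagger can be replaced by a linear classifier that sees the words but none of the earlier tags. In our model, each word acts on the previous tag through an unknown element of a fixed finite monoid $M$. We introduce a condition on $M$, called tameness, which can be tested by linear algebra. Among feature sets closed under renaming of words, one of size polynomial in the vocabulary exists if and only if $M$ is tame. Among all feature sets, one with inverse polynomial margin exists if and only if $M$ is tame and contains no flip-flop. In that case Winnow needs only counts of gapped $n$-grams.

For tame $M$ we also give a polynomial time learner for arbitrary noisy data. Its error is within a factor of the best tagger's error that is polynomial in the vocabulary size and independent of the sentence length. For a certain aperiodic monoid on three tags, the same guarantee would imply that DNF formulas are efficiently learnable. Finally, our test decides whether a given regular language has perceptrons of bounded order.

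## 1. Introduction

Many language processing systems label a sentence from left to right. At each word a classifier examines a few local features, together with the tags it has already produced. This feedback lets information travel over long distances. It also lets errors travel, and the usual guarantees for such systems lose a factor proportional to the sentence length (Ross and Bagnell, 2010).

An alternative is to put the distant information into the features. Zhang et al. (2002) built a text chunker from local features and a regularized form of Winnow (Littlestone, 1988). They traced many of its errors to evidence outside the feature window, and left the construction of good long range features as an open problem.

In this paper we solve a formal version of that problem, in which the tags follow a finite-state rule. We assume that the possible effects of a word on the tag are known, but not which word has which effect. The features must work for every assignment of effects to words. We ask when polynomially many features suffice, and when they can also provide the margin that Winnow requires.

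Several special cases are known. Kontorovich et al. (2008) showed that the piecewise testable languages of Simon (1975) are linearly separable using the presence of subsequences. Clark et al. (2011) studied languages defined by linear equations in string features such as those of Lodhi et al. (2002). Gavaldà et al. (2006) gave learning algorithms for several classes of monoids. On the negative side, Minsky and Papert (1969) and Beigel (1994) proved lower bounds for particular predicates. Aaronson et al. (2019) classified the regular languages by the degree needed to approximate them uniformly. A classifier only needs the correct sign, and to our knowledge no classification was known for that requirement. The computational cost of avoiding error propagation has been studied for autoregressive probability models by Rohatgi et al. (2025) and Jiang et al. (2026).

We show that there are exactly three cases. In the first, gapped $n$-gram counts give an inverse polynomial margin. In the second, polynomially many position-weighted counts give linear separability, but no features give such a margin. In the third, there is no such margin, and no feature set of polynomial size that treats the words symmetrically gives separability. In the first two cases, the features remove the sentence length from the error guarantee. The tag dynamics are fixed throughout, and our exponents, which depend on them, can be large.

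Section 2 describes the model, and Section 3 gives the test that distinguishes the cases. Section 4 states the results. Section 5 discusses their limits. The proofs are in the appendices.

## 2. Finite-State Taggers and Their Features

Let $\mathcal T$ be a finite set of tags. Let $M$ be a set of maps from $\mathcal T$ to itself that contains the identity $1$ and is closed under composition. We write maps on the right, so $ab$ means $a$ followed by $b$. Every finite monoid arises in this way.

The vocabulary has $V\ge2$ words. An *$M$-tagger* consists of a start tag $t_0$ and a *lexicon* $h$, which assigns an element of $M$ to each word. It labels a sentence $w_1\cdots w_m$ by

$$t_i=t_{i-1}\,h(w_i).$$

A word with $h(v)=1$ is *irrelevant*. Any number of irrelevant words may separate a tag from the word that caused it.

A *feature map* $\phi$ assigns a vector to each sentence. To tag a position, we apply $\phi$ to the prefix that ends there. We say that $\phi$ *represents* $M$ on a set of sentences if every $M$-tagger has weight vectors $\theta_t$ such that

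$$(\theta_t-\theta_{t'})\cdot\phi(w)\ge1 \tag{1}$$

whenever $w$ is in the set, $t$ is its last tag, and $t'\ne t$.

The map is *symmetric* if the linear span of its coordinates is preserved by all permutations of the vocabulary. This holds for features obtained by filling templates with all possible words.

We say that $M$ has *polynomial margin* if there is a constant $c$ with the following property. For all $m,V\ge2$, some map into a Hilbert space with $\|\phi\|\le1$ represents $M$ on sentences of length at most $m$, with $\|\theta_t\|\le(mV)^c$. This definition allows arbitrary kernels and does not require symmetry.

We use the term *string* for a sequence of letters, which are usually elements of $M$. The product of such a string $z$ is $[z]$. The number of occurrences of $x$ as a subsequence of $z$ is $\binom zx$. For sentences, these numbers are the *gapped $n$-gram counts*.

## 3. Tame and Wild Tag Dynamics

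In this paper an *automaton* is finite, deterministic and strongly connected, and some of its transitions may be undefined. A string is *readable* from a state if all the transitions it uses are defined.

Given a partition of the states into blocks, a *counter* is a rational-valued function $\kappa$ on the states such that

$$\kappa(pa)-\kappa(p)$$

depends only on the letter $a$ and the block of $p$, whenever $pa$ is defined. The counters are the solutions of a linear system. Start with a single block, split the blocks according to the values of all counters, and repeat until nothing changes. We write $p\sim q$ if $p$ and $q$ end in the same block. This procedure is an analogue over the rationals of the algorithms of Ribes and Zalesskii (1994) and Margolis et al. (2001), which work modulo a prime.

The *right component* of $r\in M$ is the automaton with states $\{p:pM=rM\}$ and alphabet $M$. The letter $a$ takes $p$ to $pa$ if this element is still in the component. A product that leaves a component never returns to it. *Left components* are defined by reversing the multiplication. Recall that $M$ is *aperiodic* if it contains no nontrivial group, or equivalently if $a^{|M|}=a^{|M|+1}$ for all $a$.

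**Definition.** The monoid $M$ is *tame* if it is aperiodic and, in each left or right component, any states $p\sim q$ can read the same letters. Otherwise it is *wild*.

Tameness can be tested in time polynomial in $|M|$. We need two further notions.

- A *flip-flop* is a pair of distinct idempotents $e,f$ such that $(ef,fe)$ equals $(f,e)$ or $(e,f)$. Monoids without one are known as block groups.
- The monoid is *merging* if some component has two states that cannot read the same letters, but that some letter takes to the same state. The procedure never splits such states, so a merging monoid is wild.

| What the tag records | Type |
|---|---|
| Progress through a fixed subsequence of trigger words | tame, no flip-flop |
| Bracket depth up to a bound, with an absorbing error tag | tame, no flip-flop |
| The type of the most recent trigger word | tame, with a flip-flop |
| Whether every completed clause has contained a verb | aperiodic, merging |
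| The parity of the number of quotation marks | not aperiodic |

Table 1: Examples of tag dynamics

In the first row of Table 1, every component has one state. In the second, the net change of depth is a counter that separates the states. In the third, the only component with several states can read every letter. The fourth row has tags $0,1,\bot$, with $\bot$ absorbing. A verb $b$ sends $0$ and $1$ to $1$, and a clause boundary $y$ sends $1$ to $0$ and $0$ to $\bot$. The letter $b$ merges the states $b$ and $by$, and only the first of them can read $y$.

Groups and merging are not the only obstructions. Consider the partial maps on $\{0,1,2\}$ that are defined on at most one point, together with the identity, $a=(0\mapsto1,\,1\mapsto2)$ and $b=(0\mapsto2,\,2\mapsto1)$. Send undefined values to an error tag. This monoid is aperiodic and not merging. In a right component with three states, the letters $a$ and $b$ force $\kappa_1-\kappa_0=\kappa_2-\kappa_1$ and $\kappa_2-\kappa_0=\kappa_1-\kappa_2$. Every counter is therefore constant, and the monoid is wild.

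## 4. Main Results

All constants in this section may depend on $M$ and $\mathcal T$.

### 4.1 The Number of Features

**Theorem 1**

*(a) If $M$ is tame, then for some $d$ a symmetric map with $O(V^d)$ integer features represents $M$ on sentences of all lengths. It can be computed in time polynomial in $V$ and the sentence length.*

*(b) If $M$ is wild, then for every $d$ there is a length $m$ such that every symmetric map representing $M$ on sentences of length $m$ has $\Omega(V^{d+1})$ features as $V\to\infty$.*

The features in (a) are gapped $n$-gram counts in which each occurrence is weighted according to its positions. Part (a) is proved in Appendix B and part (b) in Appendix D.

### 4.2 Features for Winnow

The position weights in Theorem 1 can be exponentially large. The next result says exactly when the resulting loss of margin can be avoided.

**Theorem 2** *The monoid $M$ has polynomial margin if and only if it is tame and has no flip-flop. In that case, for some $d$, the gapped $n$-gram counts with $n\le d$ give such a margin. If sentences have length at most $m$ and are labeled by an $M$-tagger with at most $\rho\ge1$ relevant words, then suitably tuned balanced Winnow on these features makes $O((\rho m)^{2d}\log V)$ mistakes for each tag.*

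Thus, whenever any kernel gives a polynomial margin in this model, a subsequence count kernel does. Sufficiency is proved in Appendix C and necessity in Appendix D.

### 4.3 Error Propagation

Consider an arbitrary distribution on sentences of length $m$ with their tag sequences. The *error* of a predictor is its expected fraction of wrong tags. Let $\mathrm{opt}$ be the least error of an $M$-tagger. A learner is *efficient* if it succeeds with probability $1-\delta$, and both it and its predictor run in time polynomial in $V$, $m$, $1/\epsilon$ and $\log(1/\delta)$.

**Theorem 3**

*(a) If $M$ is tame, an efficient learner attains error $O(V^d)\,\mathrm{opt}+\epsilon$, with $d$ as in Theorem 1(a).*

*(b) If $M$ is merging and an efficient learner attains error $V^Cm^{1-c}\,\mathrm{opt}+\epsilon$ for some constants $C,c>0$, then DNF formulas are PAC learnable in polynomial time.*

The learner in (a) uses only one randomly chosen tag from each training sentence. The proof is in Appendix E.

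### 4.4 Perceptrons for Regular Languages

A *polynomial of degree $d$* on strings of length $k$ is a linear combination of products of at most $d$ indicators $\mathbf 1\{z_j=a\}$. A language $L$ has *finite order* if, for some $d$ and every $k$, such a polynomial is positive on $L$ and negative elsewhere. The *weight* of a polynomial with integer coefficients is the sum of their absolute values.

Let $L\subseteq\Sigma^*$ be regular, with syntactic morphism $\eta$. Choose $s\ge1$ so that $S=\eta(\Sigma^s)$ satisfies $S^2=S$. Let $M_L$ consist of an identity, a zero, and all triples $(e,x,f)$ in which $e,f\in S$ are idempotent and $x\in eSf$. The product of $(e,x,f)$ and $(f',y,g)$ is $(e,xy,g)$ if $f=f'$, and zero otherwise. This construction is standard (Tilson, 1987).

**Theorem 4** *A regular language $L$ has finite order if and only if $M_L$ is tame. It has finite order with weight $k^{O(1)}$ if and only if $M_L$ is tame and has no flip-flop. Both properties are therefore decidable.*

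The proof is in Appendix F.

## 5. Conclusion

We have classified finite-state tag dynamics by the long range features they admit. Tameness decides whether a small symmetric feature set exists. Together with the absence of a flip-flop, it decides whether any features give a polynomial margin.

Two questions remain open. We do not know whether symmetry can be dropped from Theorem 1(b). Also, Theorem 3 is not a complete classification, since it omits the wild monoids that are not merging. Tameness is not the boundary for unrestricted algorithms: for parity, Gaussian elimination can replace the linear classifier in Appendix E.

Our model treats words as atomic symbols, and we have not tested the features on text.

## Appendix A. Counters and Count Polynomials

We use three standard facts about finite monoids (Pin, 1986).

- **(G1)** If $MabM=MaM$, then $abM=aM$. The mirror statement also holds.
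- **(G2)** If $M$ is aperiodic, $aM=bM$ and $Ma=Mb$, then $a=b$.
- **(G3)** Every finite aperiodic monoid $T$ has an idempotent $e$ with $exe=e$ for all $x\in T$.

In (G3), the elements $ex$ and $xe$ are idempotent, and each either equals $e$ or forms a flip-flop with it. Hence, if $M$ is aperiodic and has no flip-flop, every submonoid of $M$ has a zero element.

A *count polynomial* of degree $d$ is a rational linear combination of the functions $z\mapsto\binom zx$ with $|x|\le d$. On strings of a fixed length, it is a polynomial of degree $d$. Count polynomials are closed under products, as one sees by grouping pairs of occurrences according to the union of their positions. They are closed under reversal and under substitutions $z\mapsto xzy$. For each letter $a$, they are also closed under

$$(P,P')\mapsto\Big(z\mapsto\sum_{z=uav}P(u)P'(v)\Big), \tag{2}$$

since $\sum_{z=uav}\binom ux\binom vy=\binom z{xay}$. Finally, $P(x^j)$ is a polynomial in $j\ge0$. We denote the empty string by $\varnothing$.

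**Lemma 1** *Let $r$ be a state of an automaton.*

*(a) For each final block $C$, some count polynomial $\chi_C$ equals $\mathbf 1\{ru\in C\}$ on all strings $u$ readable from $r$.*

*(b) If equivalent states can read the same letters, some nonnegative count polynomial $P_r$ vanishes exactly on the strings readable from $r$.*

*(c) If $p\sim q$, then for every $d$ there are finitely many strings $u_i$ leading from $q$ to $p$, and rationals $c_i$, such that $\sum_ic_iP(u_i)=P(\varnothing)$ for every count polynomial $P$ of degree $d$.*

**Proof** Write $\bar p$ for the block of $p$. At every stage of the procedure, $\bar p$ and $a$ determine $\overline{pa}$ when $pa$ is defined. This follows by induction from the definition of a counter.

(a) We use induction on the stage, starting from the constant $1$. If a counter has increments $c(C,a)$, then for readable $u$,

$$\kappa(ru)=\kappa(r)+\sum_{a,C}\ \sum_{u=xay}c(C,a)\chi_C(x).$$

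This is a count polynomial by (2). A new block is the intersection of an old block with level sets of finitely many counters. Its indicator is obtained by interpolation and multiplication.

(b) Let $P_r(z)$ be the sum of $\chi_C(u)^2$ over all factorizations $z=uav$ and all blocks $C$ that cannot read $a$. All terms vanish if $z$ is readable. Otherwise the first unreadable letter contributes $1$.

(c) We use the Magnus expansion. Work with rational polynomials in noncommuting letters, discarding terms of degree greater than $d$. Put

$$\sigma(z)=\prod_j(1+z_j)=\sum_{|x|\le d}\binom zx x.$$

Here each letter is a formal variable. Elements with constant term $1$ are invertible. For each block $C$, choose a path $u_C$ from $q$ into $C$, with $u_{\bar q}=\varnothing$. For each defined transition $sa$, put

$$x_{\bar s,a}=\sigma(u_{\bar s})(1+a)\sigma(u_{\overline{sa}})^{-1}-1.$$

Let $I$ be the span of all nonempty products of these elements. Then $I^{d+1}=0$. For any path $u$ from $q$ to $s$,

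$$\sigma(u)\sigma(u_{\bar s})^{-1}=\prod(1+x_{C,a})\equiv1+\sum x_{C,a}\pmod{I^2}, \tag{3}$$

where the product and sum run along the path. Let $J\subseteq I$ be the span of $\sigma(u)-1$ over all loops $u$ at $q$. It is closed under multiplication.

Suppose that a linear functional $\lambda$ on $I$ vanishes on $J+I^2$. By (3), the numbers $\lambda(x_{C,a})$ sum to zero around every loop at $q$. By strong connectivity, they are the increments of a counter $\kappa$ with $\kappa(q)=0$. Since the partition is final, $\kappa$ is constant on blocks. Applying (3) to $u_C$ shows that $\kappa$ vanishes on $C$. Thus all increments vanish and $\lambda=0$.

It follows that $I=J+I^2$. Hence $I^j\subseteq J+I^{j+1}$ for all $j\ge1$, and $I=J$. Now take a path $v$ from $q$ to $p$. Since $\bar p=\bar q$, we have $\sigma(v)\in1+I$. Its inverse lies in $1+I=1+J$, so it equals $\sum_ic_i\sigma(v_i)$ for some loops $v_i$ at $q$. Therefore $\sum_ic_i\sigma(v_iv)=1$, and comparing coefficients proves the claim. ■

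## Appendix B. Features for Tame Monoids

The next proof combines the induction of Schützenberger (1965) with the stratification method of Minsky and Papert (1969).

**Lemma 2** *Let $M$ be tame. There is a $d$ such that, for every $k$, there are nonnegative polynomials $F_b$ $(b\in M)$ of degree $d$ on $M^k$ with*

$$F_{[z]}(z)>\sum_{b\ne[z]}F_b(z).$$

*Their coefficients are integers computable in time polynomial in $k$.*

**Proof** A *scan* takes a list of nonnegative integer polynomials, ending with the constant $1$, and returns the first one that is positive at $z$. A scan can read a specified letter of $z$. By Lemma 1(b), after clearing denominators, a scan can also find the first position at which a product leaves its right component, given its value at an earlier position. The same holds from right to left. These lists have length $O(k)$ and bounded degree.

We first compute $[z]$ with a bounded number of adaptive scans. Let $N(a)=|MaM|$. By downward induction on $s$, we define a procedure $E_s$ that finds the product of an interval, provided this product has $N\ge s$. Nothing is required when $s>|M|$.

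Start with the empty prefix of the interval, whose product is $r=1$. While $N(r)>s$, do the following.

1. Scan for the next position at which the prefix product leaves the right component of $r$.
2. Use $E_{s+1}$ to evaluate the prefix just before this position. If there is no such position, use it to evaluate the whole interval and stop.
3. Read the next letter and multiply to obtain the new $r$.

The calls to $E_{s+1}$ are valid because their products lie in the component of $r$. By (G1), each round decreases $N(r)$, so at most $|M|$ rounds are needed. If the loop ends without an answer, both $r$ and the whole product have $N=s$. By (G1), they have the same right component. The mirror procedure finds the left component, and (G2) identifies the product.

Thus $E_1$ is a tree of scans with bounded depth and polynomial size. Unreachable leaves may be labeled arbitrarily. At a leaf labeled $b$, set $F_b=1$ and the other polynomials to zero. At a node with list $P_1,\ldots,P_n$, whose children have polynomials $F_b^{(i)}$, set

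$$F_b=\sum_{i=1}^nK^{n-i}P_iF_b^{(i)}.$$

Choose the integer $K$ larger than $n\max_{i,z}P_i(z)\sum_bF_b^{(i)}(z)$, using the coefficients to bound this maximum. If $i$ is the first index with $P_i(z)>0$, its term gives the correct label a lead of at least $K^{n-i}$ over the sum of the others. All later terms together are smaller than this lead. Each level adds a constant to the degree and multiplies the bit length by a polynomial in $k$. ■

**Proof of Theorem 1(a)** Substitute $z_j=h(w_j)$ in $F_b$. Collect the terms according to $b$ and the list $(v_1,a_1),\ldots,(v_n,a_n)$ of words and letters involved, where $n\le d$. The resulting coefficients depend only on the sentence, and we take them as features. There are $O(V^d)$ of them, and renaming the words permutes them.

For the tag $t$, give such a feature the weight $\mathbf 1\{t_0b=t\}\prod_i\mathbf 1\{h(v_i)=a_i\}$. These weights do not depend on the sentence length. The score of $t$ is $\sum_{b:\,t_0b=t}F_b$, so Lemma 2 and integrality give (1). ■

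## Appendix C. Count Features in the Absence of a Flip-Flop

The induction below is modeled on the proof of Simon's theorem by Klíma and Polák (2013). Their components have one state. Steps 3 and 4 provide what is needed for larger components.

**Lemma 3** *Let $M$ be tame with no flip-flop, and let $F\subseteq M$. Some count polynomial with integer coefficients is positive when $[z]\in F$ and negative otherwise.*

**Proof** Call a set of strings *open* if it is regular and equals $\{z:P(z)\ne0\}$ for a count polynomial $P$. We may take $P$ nonnegative with integer coefficients. Open sets are closed under finite unions, finite intersections, and quotients $\{z:xzy\in O\}$. By (2), they are closed under products $OaO'$, and hence under products $OO'$. We shall prove:

$(*)$ For every $r\in M$, the value $r[z]$ is determined by the membership of $z$ in finitely many open sets.

This implies the lemma. Take $r=1$, with polynomials $P_1,\ldots,P_n$, and let $s(J)=\pm1$ be the desired sign when $\{i:P_i(z)>0\}=J$. In the sum

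$$\sum_{J\subseteq\{1,\ldots,n\}}s(J)\,2^{n|J|}\prod_{i\in J}P_i(z),$$

the term for this $J$ exceeds all the others together in absolute value.

We prove $(*)$ by induction on $|rM|$. Let $\Gamma$ be the right component of $r$.

*Step 1: the states of $\Gamma$.* Let $C$ be a final block. By tameness, a letter that takes one state of $C$ into $C$ takes all of $C$ into $C$. These letters form a submonoid, which has a zero $o$. Fix $p\in C$. Any $q\in C$ equals $poy$ for some $y$, and $y$ belongs to the submonoid. Thus $q=po$, so every block is a single state.

Lemma 1 now gives polynomials $\chi_p$ for $p\in\Gamma$. It also shows that the following sets are open:

$$D=\{u:r[u]\notin\Gamma\},\qquad D_p=D\cup\{u:r[u]=p\}.$$

*Step 2: an ordered monoid for the remaining input.* By induction, a finite family $\mathcal F$ of open sets determines $r'[z]$ for all $r'\in rM\setminus\Gamma$. Close $\mathcal F$ under quotients. It stays finite by regularity. Put $x\le y$ if every member of $\mathcal F$ containing $x$ contains $y$. Identifying equivalent strings gives a morphism $\nu$ onto a finite monoid $N$, with a partial order compatible with multiplication. Each set $U_n=\{z:\nu(z)\ge n\}$ is open.

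If $P(\varnothing)\ne0$, then $P(x^j)\ne0$ for large $j$. Hence $\nu(x)^j\ge1$ for large $j$. If $n\ge\nu(x)n$, iteration gives $n\ge\nu(x)n\ge\nu(x)^jn\ge n$. Therefore

$$y\text{ a suffix of }z\text{ and }\nu(y)\ge\nu(z)\quad\Longrightarrow\quad\nu(y)=\nu(z). \tag{4}$$

Regard a left component $\Lambda$ of $N$ as an automaton that reads strings from right to left through $\nu$. Its final blocks are also single states. Indeed, suppose that $l_1\sim l_2$, that $\nu(z)=l_1$, and that $z$ belongs to a member of $\mathcal F$ with polynomial $P$. Lemma 1(c), applied to $v\mapsto P(vz)$, gives a string $v$ with $\nu(vz)=l_2$ and $P(vz)\ne0$. Thus $l_1\le l_2$, and equality follows by symmetry.

In Steps 3 and 4, fix $l\in N$ and let $\Lambda$ be its left component. Call $v$ *valid* if $\nu(v)l\in\Lambda$. Suffixes of valid strings are valid. By Lemma 1, the invalid strings form an open set, and there are count polynomials $\psi_n$ equal to $\mathbf 1\{\nu(v)l=n\}$ on valid $v$.

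*Step 3: consistent representatives.* Choose $z_0$ with $\nu(z_0)=l$. The submonoid $\{[x]:\nu(x)l=l\}$ of $M$ has a zero. Represent it by a string $o$ with $\nu(o)l=l$. For $n\in\Lambda$, define

$$g(n)=[xoz_0],\qquad\text{where }\nu(x)l=n.$$

This does not depend on $x$. If $x'$ is another choice, take $y$ with $\nu(y)n=l$. The elements $e=[xoy]$ and $e'=[x'oy]$ are idempotent and satisfy $ee'=e$ and $e'e=e'$. There is no flip-flop, so $e=e'$. Multiplying on the right by $[x]$ gives $[xo]=[x'o]$.

Consequently,

$$g(\nu(a)n)=a\,g(n)\qquad\text{when }n,\nu(a)n\in\Lambda. \tag{5}$$

Also, $g(n)$ is the product of a string with $\nu$-value $n$. By the choice of $\mathcal F$,

$$r'g(\nu(z))=r'[z]\qquad\text{when }r'\in rM\setminus\Gamma\text{ and }\nu(z)\in\Lambda. \tag{6}$$

*Step 4: a telescoping identity.* Let $Y_l$ consist of the strings $u_0v_0$ with $u_0\notin D$ and $v_0$ valid. A string lies outside $Y_l$ exactly when it has a factorization $uav$ with $ua\in D$ and $av$ invalid. Thus the complement of $Y_l$ is open.

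For $b\in M$, let $Y_{l,b}=\{y\in Y_l:r[y]g(l)=b\}$, which is regular. We show that its complement is open too. Define the count polynomials

$$H_p(v)=\sum_{n\in\Lambda:\ pg(n)=b}\psi_n(v),$$

$$K(y)=H_r(y)+\sum_{y=uav}\ \sum_{p\in\Gamma:\ pa\in\Gamma}\chi_p(u)\big(H_{pa}(v)-H_p(av)\big),$$

where the outer sum is over all positions of $y$. Suppose $y=u_0v_0\in Y_l$. At a position in $v_0$, both $v$ and $av$ are valid, so every difference vanishes by (5). At a position in $u_0$, the factor $\chi_p(u)$ selects the actual state. These terms telescope, and

$$K(y)=H_{r[u_0]}(v_0)=\mathbf 1\{r[y]g(l)=b\}.$$

Adding $(K-1)^2$ to a nonnegative polynomial for the complement of $Y_l$ proves the claim.

*Step 5: the tests.* Suppose that strings $w,w'$ belong to the same members of the finite open family

$$D,\qquad D_p,\qquad DU_n,\qquad D_p\,a\,U_n,\qquad(D\setminus Y_{l,b})\,U_l,$$

where all indices vary. We show that $r[w]=r[w']$. If the strings are outside $D$, the sets $D_p$ settle this.

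Otherwise write $w=uaz$ and $w'=u'a'z'$, where $u,u'$ are the longest prefixes readable from $r$. Put $p=r[u]$ and $l=\nu(z)$. The set $X=\{n:w\in DU_n\}$ is the downward closure of the $\nu$-values of the suffixes of $z$. It has the same description in terms of $z'$. By (4), both $l$ and $\nu(z')$ are maximal in $X$. Each is therefore the value of a suffix of the other string, so they lie in one left component $\Lambda$.

First suppose $\nu(az)\notin\Lambda$. Since $w\in D_paU_l$, we can write $w'=xay$ with $x\in D_p$ and $\nu(y)\ge l$. As $xa\in D$, maximality gives $\nu(y)=l$. If $x\in D$, then $ay$ is a suffix of $z'$, so

$$N\nu(z')\subseteq N\nu(ay)\subseteq Nl.$$

This puts $\nu(az)=\nu(ay)$ in $\Lambda$, a contradiction. Hence $r[x]=p$, and $r[w']=pa[y]=pa[z]=r[w]$. The case $\nu(a'z')\notin\Lambda$ is symmetric.

Finally, suppose that $\nu(az)$ and $\nu(a'z')$ both lie in $\Lambda$. There is a factorization $w=yz_1$ with $y\in D$ and $z_1\in U_l$. Every such factorization has $\nu(z_1)=l$ and $y=uv_0$, where $v_0z_1=az$. Hence $y\in Y_l$, and (5) and (6) give

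$$r[y]g(l)=p\,g(\nu(az))=pa\,g(\nu(z))=r[w].$$

Thus $w\in(D\setminus Y_{l,b})U_l$ exactly when $b\ne r[w]$. The same argument applies to $w'$ with the same $l$. This proves $(*)$. ■

**Proof of sufficiency in Theorem 2** Apply Lemma 3 to $F=\{b:t_0b=t\}$ for each tag $t$. Deleting identity letters does not change a product, so we may discard all counts involving the letter $1$.

Substituting the lexicon gives a linear classifier on gapped $n$-gram counts whose scores have absolute value at least $1$. Its weights are bounded by a constant, and only $O(\rho^d)$ of them are nonzero. There are $O(V^d)$ features, each at most $m^d$. This gives polynomial margin.

Suitably tuned balanced Winnow makes $O(B^2R^2\log n)$ mistakes on $n$ features bounded by $R$, if a vector of $\ell_1$ norm at most $B$ separates the examples with margin $1$ (Grove et al., 2001). The stated mistake bound follows. ■

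## Appendix D. Lower Bounds

Lemma 1(c) concerns counts, whereas a general polynomial can exploit positions. The following lemma closes this gap.

**Lemma 4** *There are finitely supported signed measures $\pi_0,\pi_1,\ldots$ of total mass $1$, with $\pi_\ell$ on strictly increasing $\ell$-tuples of rationals, such that every marginal of $\pi_\ell$ on $s$ coordinates is $\pi_s$.*

**Proof** Suppose that the measures up to $\pi_{\ell-1}$ are given. Start with a point mass $\mu$ on an increasing $\ell$-tuple. We correct its marginals on nonempty proper sets $S$ of coordinates, in order of size.

When a set $S$ of size $s$ is reached, all proper marginals of $\tau=\pi_s-\mu_S$ vanish. Let $x_1<\cdots<x_n$ be the numbers in its support. Summation by parts in each coordinate gives

$$\tau=\sum_{i_1,\ldots,i_s<n}\tau\{y:y_j\le x_{i_j}\text{ for all }j\}\ \bigotimes_{j=1}^s(\delta_{x_{i_j}}-\delta_{x_{i_j+1}}).$$

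Replacing one condition $y_j\le x_{i_j}$ by its negation only changes the sign of the coefficient. Since $\tau$ is supported on strictly increasing tuples, the coefficient vanishes unless $i_j+1<i_{j+1}$ for all $j<s$.

Each product that occurs can therefore be extended to increasing $\ell$-tuples by choosing fixed rationals for the coordinates outside $S$. Add these extensions, with their coefficients, to $\mu$. This corrects the marginal on $S$. It changes no marginal on a set that does not contain $S$, so earlier corrections are preserved. ■

Say that a polynomial on $M^k$ *separates* $a$ from $b$ if it is positive on strings with product $a$ and negative on strings with product $b$.

**Lemma 5** *If $M$ is wild, there are distinct $a,b\in M$ such that, for every $d$, there is a $k\ge2$ for which no polynomial of degree $d$ on $M^k$ separates them.*

**Proof** If $M$ contains a nontrivial group, take two of its elements. The uniform distributions on strings of group elements with these two products have the same marginals on any $k-1$ positions. Any $k>d+1$ will do.

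Now let $M$ be aperiodic. Reversing strings if necessary, we have a right component $\Gamma$ with states $p\sim q$ and a letter readable from $p$ but not from $q$. Multiplying this letter on the right gives $y\in M$ with $py=q$ and $qy\notin\Gamma$. Apply (G3) to $\{x:qx=q\}$ to obtain $e$, and put $f=eye$. Then $e[u]ye=e$ for every path $u$ from $q$ to $p$. Also $f^{|M|}\ne e$, since $qf^{|M|}\notin\Gamma$. We take $a=f^{|M|}$ and $b=e$.

Take $u_i,c_i$ from Lemma 1(c). Place the letters of $u_i$ at positions given by $\pi_{|u_i|}$, and leave the other positions blank. Only finitely many positions are used in all. The monomial requiring a string $x$ at increasing positions $\xi$ has integral $\binom{u_i}x\pi_{|x|}(\xi)$. The combination with coefficients $c_i$ therefore agrees with the all-blank string on every polynomial of degree $d$.

Replace blanks by the letter $1$, and separate positive and negative mass. We obtain probability distributions $\mu,\mu'$ on paths from $q$ to $p$ such that $\mu$ and

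$$\alpha\,\delta_{1\cdots1}+(1-\alpha)\mu' \tag{7}$$

agree on polynomials of degree $d$. Adding equal mass to both sides before normalizing ensures $0<\alpha<1$.

We finish by symmetrization, as in Minsky and Papert (1969). Concatenate $n$ windows, each of the form $e\,u\,y\,e$. Suppose that a polynomial $P$ of degree $d$ separates $a$ from $b$. If the strings $u$ are drawn independently from $\mu$, the product is $b$, so $\mathbb EP<0$. The expectation is unchanged if they are drawn independently from (7).

In the latter experiment, let $G(j)$ be the conditional expectation given that exactly $j$ windows use the first term of (7). Each monomial meets at most $d$ windows, so $G$ is a polynomial of degree at most $d$. For $j\ge|M|$, the product is $f^j=a$, so $G(j)>0$.

For large $n$, let $G_*>0$ be the maximum of $G$ on the $d+1$ integers starting at $\lfloor\alpha n\rfloor$. Each of these integers has binomial probability $\Omega(n^{-1/2})$. Lagrange interpolation gives $|G(j)|\le(d+1)n^dG_*$ for $j<|M|$, and these values of $j$ have exponentially small probability. Thus $\mathbb EP>0$ for large $n$, a contradiction. ■

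**Lemma 6** *Let $e,f$ be a flip-flop and fix $d$. Consider the strings of length $k$ over $\{1,e,f\}$ with product $e$ or $f$. A polynomial $P$ of degree $d$ that is at least $1/2$ on the first kind and at most $-1/2$ on the second has $\max|P|=2^{\Omega(k)}$ on these strings.*

**Proof** After reversal if necessary, the product is the last nonidentity letter. Start the string with $f$. Encode a bit $x_j=0$ by $1$, and a bit $x_j=1$ by $e$ for odd $j$ and by $f$ for even $j$. The sign of $P$ then says whether the last nonzero bit has odd index.

Beigel (1994) proved that an integer polynomial of degree $d$ with this sign has weight $2^{\Omega(k/d^2)}$. The multilinear coefficients of our polynomial are at most $2^d\max|P|$ in absolute value. Multiplying by $2(k+1)^d$ and rounding preserves all signs. The claim follows. ■

In the next two proofs, let $r=|M|$ and identify $M$, as a set, with $\mathbb Z_r$. Given $a\ne b$, choose $t_0$ with $t_0a\ne t_0b$. By (1), the difference of the scores of these two tags is at least $1$ when the product is $a$, and at most $-1$ when it is $b$.

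**Proof of Theorem 1(b)** Take $a,b,k$ from Lemma 5, and let $m=k$. Form $n=\lfloor V/r\rfloor\ge2k$ groups of $r$ words each. The lexicon sends word $c$ of each group to $c\in M$, and any remaining words to $1$.

The group $\mathbb Z_r^n$ acts by rotating the words within each group. The complex span of the features, restricted to sentences of length $k$, splits into eigenspaces indexed by characters. An eigenfunction vanishes on sentences that omit a group in the support of its character. Every support therefore has size at most $k$.

By permuting the groups, a support of size $s$ gives at least $\binom ns$ independent functions. If there are fewer than $\binom n{d+1}$ features, all supports consequently have size at most $d$. On sentences whose $j$-th word comes from group $j$, each feature is then a polynomial of degree $d$ on $M^k$. The score difference contradicts Lemma 5. ■

**Proof of necessity in Theorem 2** We use a form of the pattern matrix method (Sherstov, 2011). Suppose that $M$ has polynomial margin with exponent $c>0$. Fix $a\ne b$ and $k\ge2$, and put $n=(2kr)^4$.

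The words are triples $(j,i,y)$ with $j\le k$, $i\le n$ and $y\in\mathbb Z_r$. For $x\in\mathbb Z_r^{k\times n}$, let $h_x(j,i,y)=x_{j,i}+y$. Let $\theta_x$ be the weight vector of the score difference. Then $\|\theta_x\|\le B:=2(2kr)^{6c}$.

For $\mathbf i\in\{1,\ldots,n\}^k$, write $x_{\mathbf i}=(x_{j,i_j})_j$. Let $w(\mathbf i,\mathbf y)$ be the sentence with $j$-th word $(j,i_j,y_j)$. With uniform expectations, define

$$P(z)=\mathbb E_{x,\mathbf i}\ \theta_x\cdot\phi(w(\mathbf i,z-x_{\mathbf i})).$$

Then $|P|\le B$. Moreover, $P\ge1$ on strings with product $a$, and $P\le-1$ on strings with product $b$. The Fourier coefficient at a character $\chi$ supported on $s$ positions is

$$\widehat P(\chi)=\mathbb E_{\mathbf i}\Big[\big(\mathbb E_x\,\overline{\chi(x_{\mathbf i})}\,\theta_x\big)\cdot\big(\mathbb E_{\mathbf y}\,\overline{\chi(\mathbf y)}\,\phi(w(\mathbf i,\mathbf y))\big)\Big].$$

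The second factor has norm at most $1$. The first ranges uniformly over the Fourier coefficients of $x\mapsto\theta_x$ at $n^s$ distinct characters. Parseval's identity gives $|\widehat P(\chi)|\le Bn^{-s/2}$.

There are at most $(kr)^s$ such characters $\chi$. Deleting all terms with $s>d:=\lceil6c\rceil$ therefore changes $P$ by at most

$$B\sum_{s>d}(4kr)^{-s}\le\frac1{kr}\le\frac14.$$

For every $k$, we obtain a real polynomial of fixed degree, bounded by $k^{O(1)}$, that is at least $3/4$ on product $a$ and at most $-3/4$ on product $b$. Lemma 5 shows that $M$ is tame, and Lemma 6 excludes a flip-flop. ■

## Appendix E. Learning from Noisy Tags

**Proof of Theorem 3(a)** We use the subsampling idea of Kearns and Li (1993). An example is the prefix at a uniformly chosen position of a fresh sentence, together with the tag at that position. Let $D=O(V^d)$ be the total number of weights in Theorem 1(a).

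Given $n$ examples, find the weights of least Euclidean norm satisfying (1), if they exist. This convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980).

First suppose that the examples are labeled by an optimal $M$-tagger. The program is feasible. By the optimality conditions and Carathéodory's theorem, at most $D$ constraints determine its solution. Among $n+1$ examples, at most $D$ are therefore misclassified when left out. The expected disagreement with the optimal tagger is at most $D/(n+1)$. With probability at least $3/4$, the disagreement is at most $4D/(n+1)$.

Take $n=\min\{\lfloor1/(4\,\mathrm{opt})\rfloor,\lceil8D/\epsilon\rceil\}$, ignoring the first term if $\mathrm{opt}=0$. With probability at least $3/4$, all $n$ actual labels agree with the optimal tagger. Thus, with probability at least $1/2$, the solution has error at most $(16D+1)\,\mathrm{opt}+\epsilon/2$.

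Try every $n\le\lceil8D/\epsilon\rceil$, each $O(\log(2/\delta))$ times. A fresh sample of polynomial size selects a candidate within $\epsilon/2$ of the best. ■

**Proof of Theorem 3(b)** We treat a right component $\Gamma$. For a left component, reverse the encoding. Merging and strong connectivity give states $p,q$ and elements $b,y$ with

$$pb=qb=p,\qquad py=q,\qquad qy\notin\Gamma.$$

Choose $\omega\ge1$ so that every $\omega$-th power in $M$ is idempotent, and replace $b$ by $b^\omega$. Put $e=(by)^\omega$ and $f=(ey^\omega e)^\omega$. Then $ef=fe=f$. These elements differ because $qe=q$ and $qf\notin\Gamma$. Choose $t_0$ with $t_0e\ne t_0f$.

By negation, it suffices to learn an unknown CNF formula with $s$ clauses on $n$ variables. For each clause $j$ and literal $\ell$, introduce a word $(j,\ell)$. Its value is $b$ if $\ell$ occurs in clause $j$, and $1$ otherwise. Add words with the fixed values $e,y,1$.

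For an assignment $x$, let $u_j$ list the words $(j,\ell)$ with $\ell$ true at $x$. The sequence $(e(u_jy)^\omega e)^\omega$ has product $e$ if clause $j$ is satisfied, and $f$ otherwise. Concatenating these sequences gives $k=O(sn)$ words whose final tag is $t_0e$ exactly when the formula is true, and $t_0f$ otherwise. They can be written down without knowing the formula.

Append irrelevant words up to length $m$. Label every position with the final tag, which is known from the label of $x$. Then $\mathrm{opt}\le k/m$. For $m=\max\{k,\lceil(V^Ck/\epsilon)^{1/c}\rceil\}$, the assumed learner has error at most $2\epsilon$. Its most frequent predicted tag classifies $x$ with error at most $4\epsilon$. All parameters are polynomial in $s$, $n$ and $1/\epsilon$. ■

## Appendix F. From Monoids to Regular Languages

**Proof of Theorem 4** Suppose that $M_L$ is tame. Since $S^2=S$, each element of $S$ is a product of arbitrarily many elements of $S$. In a long product two prefixes coincide, so an idempotent can be inserted without changing the result. Fix for each element a factorization $xey$ with $e\in S$ idempotent, where $x$ and $y$ may be empty.

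Cut the input into blocks of length $s$ and a shorter remainder. If block $j$ has image $x_je_jy_j$, form the letters

$$(e_j,\ e_jy_jx_{j+1}e_{j+1},\ e_{j+1})\in M_L.$$

Each depends on only $2s$ input symbols. Their product determines membership in $L$ once the first block, last block and remainder are known. For each value of these boundary symbols, a signed sum of the polynomials in Lemma 2 has the correct sign. Multiply it by the indicator of that value, and sum over values. The degree is bounded, and inputs with fewer than two blocks are trivial. If there is no flip-flop, Lemma 3 gives polynomial weight in the same construction.

Conversely, suppose that $L$ has order $d$. We separate every pair of distinct elements of $M_L$ in bounded degree, which proves tameness by Lemma 5. Regard $(e,x,f)$ as an edge from $e$ to $f$. The number of nonidentity letters distinguishes the identity from all other products. For a fixed starting point $e$, define

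$$\lambda_{j,f}(z)=\mathbf 1\{f=e\}+\sum_{i\le j}\big(\mathbf 1\{z_i\text{ ends at }f\}-\mathbf 1\{z_i\text{ starts at }f\}\big).$$

On paths from $e$, with identity letters allowed, this indicates the current endpoint. The cubic polynomial

$$\sum_j\Big(\mathbf 1\{z_j=0\}+\sum_f\mathbf 1\{z_j\text{ starts at }f\}\,(1-\lambda_{j-1,f}(z))^2\Big)$$

vanishes exactly on these paths. After subtracting $1/2$, it separates a triple starting at $e$ from zero and from triples starting elsewhere, up to sign. Similarly, $\lambda_{k,f}$ distinguishes triples with the same start and different ends.

It remains to separate $(e,x,f)$ from $(e,x',f)$. On a path from $e$, replace each triple by its middle entry and each identity letter by the current endpoint. Then replace each element of $S$ by a fixed representative in $\Sigma^s$. The indicator of each resulting symbol has degree at most $2$ in $z$. The resulting string has image $x$ or $x'$, and by the definition of the syntactic morphism, a fixed context distinguishes these images. Substitution into the polynomial for $L$ gives a separator of degree $2d$.

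Finally, the two elements of a flip-flop in $M_L$ must be triples with the same endpoints. If $L$ has polynomial weight, the last substitution gives a separator whose absolute value lies between $1$ and $k^{O(1)}$ on strings with these products. This contradicts Lemma 6. ■
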